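# Recovery in Compressive Identification of ARX Models: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tóth, Sanandaji, Poolla and Vincent state that, for a stable sparse ARX system with white Gaussian input, the normalized regressor matrix satisfies the exact recovery condition on long data records, and that ℓ₁ minimization then selects no spurious regressor. This statement is false, so it cannot be proved at full strength. Both conclusions fail for a three-tap filter with unit input variance and noise variance below one. We give a short, self-contained proof of a corrected theorem, for fixed model orders and mutually independent iid input and noise of finite positive variance. The exact recovery coefficient converges to 1 − ρ, where ρ is an explicit function of the regressor correlations. If ρ < 1, recovery holds with probability tending to one, provided one constant in the error tolerance is doubled. The original constant is too small in general. If the columns are scaled by least-squares estimates instead of being normalized, recovery holds with probability tending to one for every ρ.**

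***Index Terms*— Compressive Sensing; System Identification; ARX Models; Exact Recovery Condition.**

## I. Introduction

An over-parameterized *Auto Regressive with eXogenous input* (ARX) model contains many coefficients whose true value is zero. One way to find them is to minimize the ℓ₁ norm of the parameters under a bound on the prediction error. For a fixed regressor matrix, Tropp [2] showed that this selects no superfluous column if the *Exact Recovery Coefficient* (ERC) is positive and the bound is large enough. Related irrepresentable conditions govern the LASSO [3]–[5].

The main theorem of Tóth, Sanandaji, Poolla and Vincent [1, Th. 2] asserts that a white Gaussian input and a long record are enough to make the ERC positive, and hence to guarantee recovery. However, a lagged output stays correlated with lagged inputs however long the record is. This correlation can make the ERC negative.

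We therefore do not prove [1, Th. 2] as printed. Our aims are:

1) To disprove both its claim about the ERC and its claim about recovery.
2) To give a short proof of a corrected statement, for stable systems with fixed model orders and independent iid input and noise.

Sec. II treats a fixed regressor matrix, and Sec. III states the corrected ARX theorem. Sec. IV locates the error in [1] and discusses earlier work. Sec. V gives the counterexamples. The proofs are in the Appendix.

## II. Recovery with a fixed regressor matrix

We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $Y=\Psi\beta_{\rm o}+E$, where $\Psi\in\mathbb R^{N\times n}$ has columns $\psi_i$ and $\beta_{\rm o}$ has support $\mathcal T$ of size $\tau$, with $0<\tau<n$. Put $\varepsilon_{\rm o}=\|E\|$. The estimator is

$$\text{minimize }\|\beta\|_1\quad\text{s.t.}\quad\|Y-\Psi\beta\|\le\varepsilon. \tag{1}$$

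This is [1, (4a-b)], with the constraint closed and imposed on the whole residual vector, as in the result of [2] on which [1] relies.

Suppose that the submatrix $\Psi_{\mathcal T}$ has full column rank, and let $\Psi_{\mathcal T}^+=(\Psi_{\mathcal T}^\top\Psi_{\mathcal T})^{-1}\Psi_{\mathcal T}^\top$. Following [1], *recovery* means that every minimizer $\hat\beta$ satisfies

$$\|\hat\beta-\beta_{\rm o}\|\le\varepsilon\|\Psi_{\mathcal T}^+\|, \tag{2a}$$

$$\operatorname{Supp}(\hat\beta)\subseteq\mathcal T. \tag{2b}$$

Define $\eta_i=\Psi_{\mathcal T}^+\psi_i$, $z=\Psi^\top E$, $m=\|z\|_\infty$ and

$$\mathrm{ERC}=1-\max_{i\notin\mathcal T}\|\eta_i\|_1,\qquad K=\max_{\|x\|\le1}\|\Psi_{\mathcal T}^+x\|_1,$$

$$\bar\varepsilon_c=\sqrt{\varepsilon_{\rm o}^2+(cKm/\mathrm{ERC})^2}. \tag{3}$$

Conditions (6a) and (6b) of [1] are $\mathrm{ERC}>0$ and $\varepsilon\ge\bar\varepsilon_1$, respectively.

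Finally, let $P=\Psi_{\mathcal T}\Psi_{\mathcal T}^+$ be the orthogonal projector onto the true columns, and put

$$r=(I-P)E=(I-P)Y,\qquad \mu=\max_{i\notin\mathcal T}|\psi_i^\top r|.$$

*Theorem 1 (Recovery; the support statement is due to Tropp [2]):* Let $\Psi_{\mathcal T}$ have full column rank, let $\mathrm{ERC}>0$, and let

$$\varepsilon\ge\sqrt{\|r\|^2+(K\mu/\mathrm{ERC})^2}. \tag{4}$$

Then every minimizer of (1) satisfies (2b). If also $2\|Y\|\,\|PE\|<\|r\|^2$, then it satisfies (2a).

The columns need not be normalized here. Since $\psi_i^\top r=z_i-\eta_i^\top z_{\mathcal T}$, we have

$$\mu\le(2-\mathrm{ERC})\,m. \tag{5}$$

Together with $\|r\|\le\varepsilon_{\rm o}$, this shows that $\varepsilon\ge\bar\varepsilon_2$ implies (4) when $\mathrm{ERC}>0$.

## III. Compressive system identification

### A. The ARX setting

The data-generating system is $A_{\rm o}(q^{-1})y(k)=B_{\rm o}(q^{-1})u(k)+e(k)$, with $A_{\rm o}$ monic. In regression form,

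$$y(k)=\varphi_k^\top\theta_{\rm o}+e(k),$$

$$\varphi_k^\top=[\,-y(k-1)\ \cdots\ -y(k-n_{\rm a})\ \ u(k)\ \cdots\ u(k-n_{\rm b})\,].$$

We assume the following throughout.

- **(A1)** The system is stable, and is in steady state or starts from fixed initial conditions.
- **(A2)** The sequences $u$ and $e$ are mutually independent and iid, with zero means and finite positive variances. The variance of $e$ is $\sigma^2$.
- **(A3)** The orders $n_{\rm a},n_{\rm b}$ are fixed and the model contains the system. The support $\mathcal T$ of $\theta_{\rm o}$ has size $0<\tau<n=n_{\rm a}+n_{\rm b}+1$.

Gaussianity is not required. Let $Y$ and $E$ stack $y(k)$ and $e(k)$ for $1\le k\le N$. Let $\Phi$ have rows $\varphi_k^\top$ and columns $\Phi_i$. The normalized regressor matrix is

$$\Psi=\Phi W,\qquad W=\operatorname{diag}(1/\|\Phi_i\|),$$

where a zero column is left unscaled. Thus $\theta_{\rm o}=W\beta_{\rm o}$, and the parameter estimate is $\hat\theta=W\hat\beta$.

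Let $G=\Psi^\top\Psi$, and let $\Gamma$ be the steady-state correlation matrix of $\varphi_k$. We show below that $\Gamma\succ0$. Define

$$Q_i=\Gamma_{\mathcal T\mathcal T}^{-1}\Gamma_{\mathcal Ti},\qquad \rho=\max_{i\notin\mathcal T}\|Q_i\|_1. \tag{6}$$

The theorem in [1] imposes $\mathrm{ERC}>0$ on the expectation of the normalized $\Psi$. Taken literally, this expectation is the zero matrix for Gaussian data in steady state, by symmetry, and the formula for $\Psi_{\mathcal T}^+$ does not apply to it.

Since $\eta_i=G_{\mathcal T\mathcal T}^{-1}G_{\mathcal Ti}$, the ERC depends only on $G$. The natural readings are therefore the ERC of $G$, the ERC of $\mathbb E\{G\}$, and the expected ERC. The proof in [1] works with $\mathbb E\{\|\eta_i\|_1\}$. Sec. V refutes the claim under all of these readings.

### B. Recovery for ARX models

We abbreviate "with probability tending to one as $N\to\infty$" by *whp*.

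*Theorem 2 (ARX recovery):* Assume (A1)–(A3).

**(a)** The ERC converges almost surely to $1-\rho$. The ERC computed from $\mathbb E\{G\}$ has the same limit.

**(b)** If $\rho<1$, then whp $\mathrm{ERC}>0$ and recovery holds for all $\varepsilon\ge\bar\varepsilon_2$. If $\rho=0$, as is the case when $n_{\rm a}=0$, then $\bar\varepsilon_2$ can be replaced by $\bar\varepsilon_1$.

**(c)** For any $\rho$, replace $W$ by $\operatorname{diag}(|\hat\theta^{\rm LS}_i|)/\sqrt N$, where $\hat\theta^{\rm LS}$ is the full *least-squares* (LS) estimate. The ERC of the rescaled matrix converges to $1$ in probability. Whp, recovery holds in the rescaled coordinates for all $\varepsilon\ge\varepsilon_{\rm o}$.

**(d)** For any $\rho$, keep the normalized $\Psi$ and let $\varepsilon\ge\varepsilon_{\rm o}$ satisfy $\varepsilon^2-\varepsilon_{\rm o}^2=o_P(N)$. Then (2a) holds whp and $\hat\theta\to\theta_{\rm o}$ in probability.

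For the proof, see the Appendix. Parts (a) and (b) are the corrected form of [1, Th. 2]. Part (c) obtains both conclusions of that theorem whp for every system, at the price of a different column scaling and of $N\ge n$.

Part (d) applies to $\varepsilon=\bar\varepsilon_1$ and $\varepsilon=\bar\varepsilon_2$ whenever $\rho\ne1$. It shows that thresholding $\hat\theta$ at a fixed positive level below $\min_{i\in\mathcal T}|\theta_{{\rm o},i}|$ finds $\mathcal T$ whp. Combined with (b), it gives $\operatorname{Supp}(\hat\theta)=\mathcal T$ whp when $\rho<1$ and $\varepsilon=\bar\varepsilon_2$.

## IV. Comparison to earlier results

### A. The original argument

Equation (35) of [1] asserts that $\sqrt N\eta_i$ converges in law to a Gaussian vector with mean $Q_i$. This would force $\eta_i\to0$, whereas in fact $\eta_i\to Q_i$. The factor $1/\sqrt N$ multiplying $\|Q_i\|_1$ in [1, (37)] is therefore spurious.

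A second problem lies in [1, Th. 1]. That statement uses the noise $E$ where Tropp's theorem uses the residual $r$, and it omits the factor in (5). Proposition 1(iii) below shows that the omission matters.

The proof given here uses neither theorem of [1], nor the results of [2]. It needs no cross-correlation formulas, no limit law for $\eta_i$, and no case distinction between input and output columns. Its deterministic part is one inequality, (12), applied to an arbitrary minimizer.

### B. Other sparse estimators

The condition $\rho<1$ is not new. It is the sign-independent form of the irrepresentable condition [3], [4], and Nardi and Rinaldo [6] assume it for the LASSO in autoregressions. The companion paper [7] of [1] observes that the coherence of an ARX regressor matrix does not vanish on long records.

The mechanism that makes recovery fail with probability at least one half is known from Wainwright [5]. Huang, Ing and Tsay [8, Ex. 2.2] give such a failure for an ARX system with a unit root, which is outside the scope of [1].

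The scaling in Theorem 2(c) is that of Zou's adaptive LASSO [4]. Rojas and Hjalmarsson [9] brought it to error-constrained identification. Part (d) is a standard consistency argument.

Our contribution is the refutation of [1, Th. 2] within its own hypotheses, together with a direct proof of the corrected statement.

## V. Example

Consider, with any model orders $n_{\rm a}\ge1$ and $n_{\rm b}\ge2$, the system

$$y(k)=u(k)+u(k-1)+u(k-2)+e(k), \tag{7}$$

where $u(k)\sim\mathcal N(0,1)$ and $e(k)\sim\mathcal N(0,\sigma^2)$. It meets all hypotheses of [1, Th. 2], which allows $A_{\rm o}=1$. The vector $\theta_{\rm o}$ has three nonzero entries however large $n$ is.

Here $\Gamma_{\mathcal T\mathcal T}=I$ and $y$ has variance $3+\sigma^2$. The first regressor, $-y(k-1)$, shares two inputs with the true regressors. The regressor $-y(k-2)$, if present, shares one, and all other superfluous regressors share none. Hence

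$$Q_1=-\frac{\rho}{2}\,[\,0\ \ 1\ \ 1\,]^\top,\qquad\rho=\frac{2}{\sqrt{3+\sigma^2}}. \tag{8}$$

*Proposition 1 (Failure of recovery):* Consider (7) with the normalized $\Psi$.

**(i)** If $\sigma^2<1$, then the ERC and the ERC of $\mathbb E\{G\}$ converge to $1-\rho<0$. Also $\limsup_N\mathbb E\{\mathrm{ERC}\}\le1-\rho<0$.

**(ii)** If $\sigma^2<1$, then with probability at least $1/2-o(1)$, (2b) fails for every $\varepsilon\in[\varepsilon_{\rm o},\|Y\|)$. This interval contains $\bar\varepsilon_1$ whp. Moreover, whp the choice $\varepsilon=2\varepsilon_{\rm o}$ satisfies $\varepsilon\ge\bar\varepsilon_1$ and violates (2b).

**(iii)** If $\sigma^2=13$, then $\mathrm{ERC}\to1/2$. Nevertheless, for $\varepsilon=\bar\varepsilon_1$, the probability that (2b) fails has a positive lower limit.

For $\varepsilon\ge\|Y\|$ the estimate is zero, so (ii) covers every tolerance $\varepsilon\ge\varepsilon_{\rm o}$ that yields a nonzero model. Parts (ii) and (iii) show that Theorem 2(b) needs both an extra hypothesis and a larger tolerance than [1] prescribes.

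A negative ERC requires neither $A_{\rm o}=1$ nor low noise. Take $n_{\rm a}\ge3$ and

$$y(k)=y(k-1)-\tfrac12y(k-2)+u(k)+e(k).$$

The poles are $(1\pm\mathrm i)/2$, and the first two autocorrelations of $y$ are $2/3$ and $1/6$. The input $u(k)$ is independent of past outputs. Regressing $y(k-3)$ on $y(k-1)$, $y(k-2)$ and $u(k)$ therefore gives the coefficients $(-\tfrac12,1,0)$. Thus $\rho\ge3/2$ at every signal-to-noise ratio.

## VI. Conclusions

A white input does not guarantee support recovery for normalized ARX regressors, and [1, Th. 2] is false as stated. Under (A1)–(A3), the ERC is eventually positive if $\rho<1$ and eventually negative if $\rho>1$. In the first case recovery holds whp for $\varepsilon\ge\bar\varepsilon_2$. With LS scaling it holds whp for every $\rho$.

We do not decide the sign of the ERC when $\rho=1$, and we do not claim that $\rho<1$ is necessary for recovering each individual $\theta_{\rm o}$. The ARX results are asymptotic in $N$ and do not address underdetermined records.

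## VII. Appendix

### A. Proof of Theorem 1

Let $\hat\beta$ be a minimizer, and put $w=Y-\Psi\hat\beta$ and $\lambda=\|\Psi^\top w\|_\infty$.

*Optimality.* If $\varepsilon\ge\|Y\|$, then $\hat\beta=0$ and (2b) holds. Suppose $\varepsilon<\|Y\|$, so that $0$ is infeasible. No point of the ℓ₁ ball of radius $\|\hat\beta\|_1$ has residual norm below $\varepsilon$, since shrinking it slightly would improve on $\hat\beta$.

Thus $\|w\|=\varepsilon$, and $\hat\beta$ minimizes the residual norm over this ball. By the first-order condition, $\hat\beta$ maximizes $b\mapsto b^\top\Psi^\top w$ over the ball. Hence

$$\psi_i^\top w=\lambda\operatorname{sgn}(\hat\beta_i)\quad\text{whenever }\hat\beta_i\neq0. \tag{9}$$

Also, for every $x\in\mathbb R^N$,

$$x^\top Pw=(\Psi_{\mathcal T}^+x)^\top\Psi_{\mathcal T}^\top w\le\lambda\|\Psi_{\mathcal T}^+x\|_1. \tag{10}$$

In particular, $\|Pw\|\le K\lambda$.

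*Support.* Suppose that $\delta=\sum_{i\notin\mathcal T}|\hat\beta_i|>0$. Put $g=\sum_{i\notin\mathcal T}\hat\beta_i\psi_i$ and $v=(I-P)g$. Then

$$\|\Psi_{\mathcal T}^+g\|_1\le(1-\mathrm{ERC})\,\delta,\qquad (I-P)w=r-v. \tag{11}$$

We have $v\ne0$, since otherwise $g$ could be written with the true columns at an ℓ₁ cost below $\delta$. By (9)–(11),

$$\lambda\delta=g^\top w=g^\top Pw+v^\top(r-v)\le(1-\mathrm{ERC})\lambda\delta+v^\top r-\|v\|^2.$$

Since $v^\top r=g^\top r\le\mu\delta$, this gives

$$\mathrm{ERC}\cdot\lambda\delta+\|v\|^2\le v^\top r\le\mu\delta. \tag{12}$$

The outer terms of (12) give $\lambda\le\mu/\mathrm{ERC}$. The first inequality gives $\|r-v\|^2\le\|r\|^2-\|v\|^2<\|r\|^2$. Therefore

$$\varepsilon^2=\|Pw\|^2+\|r-v\|^2<(K\mu/\mathrm{ERC})^2+\|r\|^2,$$

which contradicts (4). This proves (2b).

*Error.* For any $\varepsilon$ satisfying (4), we now have $(I-P)w=r$ and $\|w\|=\min(\varepsilon,\|Y\|)$. Under the additional hypothesis,

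$$\|w\|-\|Pw\|=\frac{\|r\|^2}{\|w\|+\|Pw\|}\ge\frac{\|r\|^2}{2\|Y\|}>\|PE\|.$$

So $\Psi(\hat\beta-\beta_{\rm o})=PE-Pw$ has norm at most $\|w\|\le\varepsilon$. Applying $\Psi_{\mathcal T}^+$ gives (2a). ∎

### B. Proof of Theorem 2

We use two classical facts about a stationary ergodic sequence of random vectors $\xi_k$:

- If $\xi_k$ is integrable, its sample mean converges almost surely to $\mathbb E\{\xi_1\}$ (the ergodic theorem).
- If $\xi_k$ is a square-integrable martingale difference sequence, then $N^{-1/2}\sum_{k\le N}\xi_k$ converges in law to $\mathcal N(0,\mathbb E\{\xi_1\xi_1^\top\})$ ([10], with the Cramér–Wold device).

In steady state, $(\varphi_k,e(k))$ is stationary and ergodic. Also, $e(k)$ is independent of $u$ and of past noise, so $\varphi_ke(k)$ is a square-integrable martingale difference sequence. It follows that

$$G\to\Gamma\ \text{ almost surely},\qquad z\to\mathcal N(0,\sigma^2\Gamma)\ \text{ in law}, \tag{13}$$

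and that $\|\Phi_i\|^2/N$, $\|Y\|^2/N$ and $\varepsilon_{\rm o}^2/N$ have positive limits. Fixed initial conditions add a geometrically decaying transient, which changes none of these limits.

To see that $\Gamma\succ0$, take a nontrivial linear combination of the entries of $\varphi_k$. If it contains only inputs, its variance is positive. Otherwise, let $i$ be its smallest output lag. The combination is then a nonzero multiple of $e(k-i)$ plus a variable independent of $e(k-i)$, so its variance is again positive.

We have

$$K^2=\max_{s\in\{\pm1\}^\tau}s^\top G_{\mathcal T\mathcal T}^{-1}s,\qquad \|PE\|^2=z_{\mathcal T}^\top G_{\mathcal T\mathcal T}^{-1}z_{\mathcal T}.$$

By (13) and (5), the quantities $K$, $m$ and $\mu$ are $O_P(1)$, and

$$\varepsilon_{\rm o}^2-\|r\|^2=\|PE\|^2\to\sigma^2\chi^2_\tau\ \text{ in law}. \tag{14}$$

Thus $\|r\|^2/N\to\sigma^2$ in probability, while $\|Y\|\,\|PE\|=O_P(\sqrt N)$. The additional hypothesis of Theorem 1 therefore holds whp. Since the limit in (14) has no atom at zero, $\|PE\|^2$ exceeds any given $o_P(1)$ term whp.

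*(a)* The ERC is a function of $G$ that is continuous at $\Gamma$, where it equals $1-\rho$. Apply (13). The entries of $G$ lie in $[-1,1]$, so also $\mathbb E\{G\}\to\Gamma$.

*(b)* By (a), $\mathrm{ERC}>0$ whp. By (5), $\varepsilon\ge\bar\varepsilon_2$ implies (4), so Theorem 1 applies. If $\rho=0$, then (5) gives

$$(K\mu/\mathrm{ERC})^2\le(Km/\mathrm{ERC})^2+o_P(1).$$

By (14), $\varepsilon\ge\bar\varepsilon_1$ then implies (4) whp.

*(c)* With the normalizing $W$, we have $\hat\theta^{\rm LS}-\theta_{\rm o}=WG^{-1}z\to0$ in probability. The rescaled columns are $\omega_i\psi_i$, where $\omega_i=|\hat\theta_i^{\rm LS}|\,\|\Phi_i\|/\sqrt N$. In probability, $\omega_i$ has a positive limit for $i\in\mathcal T$ and tends to zero otherwise.

Whp the rescaling leaves $P$ and $r$ unchanged. It multiplies the entry of $\eta_i$ indexed by $j\in\mathcal T$ by $\omega_i/\omega_j$, and it multiplies $\psi_i^\top r$ by $\omega_i$. So the rescaled quantities satisfy

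$$\mathrm{ERC}=1-o_P(1),\qquad K=O_P(1),\qquad\mu=o_P(1).$$

By (14), $\varepsilon\ge\varepsilon_{\rm o}$ implies (4) whp, and Theorem 1 applies.

*(d)* Put $d=\hat\beta-\beta_{\rm o}$. Expanding $\|E-\Psi d\|^2\le\varepsilon^2$ gives

$$d^\top Gd\le\varepsilon^2-\varepsilon_{\rm o}^2+2\|z\|\,\|d\|.$$

By (13), $\|d\|=o_P(\sqrt N)$, so $\hat\theta-\theta_{\rm o}=Wd\to0$ in probability. Unit columns imply $\|\Psi_{\mathcal T}^+\|\ge1$. The right side of (2a) is therefore at least $\varepsilon_{\rm o}$, which is of order $\sqrt N$, and (2a) holds whp. ∎

### C. Proof of Proposition 1

Part (i) follows from (8), Theorem 2(a), and Fatou's lemma applied to $1-\mathrm{ERC}\ge0$.

For the other parts, suppose that some $\varepsilon\in[\varepsilon_{\rm o},\|Y\|)$ has a minimizer $\hat\beta$ supported in $\mathcal T$. Define $w$ and $\lambda$ as in Appendix A, and let $t=\Psi_{\mathcal T}^\top w$. All $o_P$ terms below are uniform in $\varepsilon$ and $\hat\beta$.

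Since $\beta_{\rm o}$ is feasible, $\|\hat\beta\|_1\le\|\beta_{\rm o}\|_1=O_P(\sqrt N)$. Moreover,

$$t=z_{\mathcal T}+G_{\mathcal T\mathcal T}(\beta_{\rm o}-\hat\beta)_{\mathcal T},$$

where $G_{\mathcal T\mathcal T}\to I$ and $\beta_{{\rm o},j}/\sqrt N\to1$ for $j\in\mathcal T$. Hence there is $\kappa=o_P(1)$ such that

$$|t_j+\hat\beta_j-\sqrt N|\le\kappa\sqrt N,\qquad j\in\mathcal T.$$

Work on the event $\kappa<1$. If $\hat\beta_j\le0$, then $t_j\ge(1-\kappa)\sqrt N>0$. By (9), this rules out $\hat\beta_j<0$. Since $\hat\beta\ne0$, some $\hat\beta_j$ is positive, and for that index $\lambda=t_j\le(1+\kappa)\sqrt N$. Every $t_j$ therefore lies between $\lambda(1-\kappa)/(1+\kappa)$ and $\lambda$.

Now $w=r+Pw$, so $-\lambda\le\psi_1^\top w=\psi_1^\top r+\eta_1^\top t$. Also $\|Pw\|^2=t^\top G_{\mathcal T\mathcal T}^{-1}t$. Using $\eta_1\to Q_1$ and (8), we obtain two necessary conditions for (2b):

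$$\psi_1^\top r\ge(\rho-1+o_P(1))\,\lambda, \tag{15}$$

$$\varepsilon^2=\|r\|^2+(3+o_P(1))\,\lambda^2. \tag{16}$$

Let $z'$ and $z''$ be the entries of $z$ that belong to $u(k-1)$ and $u(k-2)$. Then

$$\psi_1^\top r=z_1+\tfrac{\rho}{2}(z'+z'')+o_P(1). \tag{17}$$

By (13), this converges in law to a centered Gaussian variable with positive variance.

*(ii)* Here $\rho>1$, so whp (15) requires $\psi_1^\top r\ge0$. The event $\psi_1^\top r<0$ does not depend on $\varepsilon$, and its probability tends to $1/2$. This proves the first claim.

Next, $\bar\varepsilon_1^{\,2}=\varepsilon_{\rm o}^2+O_P(1)$ and $\|Y\|^2/\varepsilon_{\rm o}^2\to(3+\sigma^2)/\sigma^2>4$. So $\varepsilon_{\rm o}\le\bar\varepsilon_1\le2\varepsilon_{\rm o}<\|Y\|$ whp. Condition (15) also forces $\lambda=O_P(1)$, and then (16) forces $\varepsilon^2\le\varepsilon_{\rm o}^2+O_P(1)$. This fails whp for $\varepsilon=2\varepsilon_{\rm o}$.

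*(iii)* Here $\rho=1/2$, $\mathrm{ERC}\to1/2$ and $K\to\sqrt3$. Again $\bar\varepsilon_1<\|Y\|$ whp. For $\varepsilon=\bar\varepsilon_1$,

$$\varepsilon^2-\|r\|^2=\|z_{\mathcal T}\|^2+12m^2+o_P(1)\le15m^2+o_P(1).$$

By (16), $\lambda\le\sqrt5\,m+o_P(1)$. Conditions (15) and (17) then require

$$f(z):=z_1+\tfrac14(z'+z'')+\tfrac{\sqrt5}{2}\|z\|_\infty\ge-o_P(1).$$

At the point with $z_1=z'=z''=-1$ and all other entries zero, $f=(\sqrt5-3)/2<-1/4$. The open set $\{f<-1/4\}$ is thus nonempty, and it has positive probability under the nondegenerate Gaussian limit in (13). Hence the failure probability has a positive lower limit. ∎
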